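# Hashing-based Approximations for Fractional-order Matrix-based Rényi's Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix-based Rényi's entropy of order $\alpha$ is determined by $\operatorname{tr}(G^\alpha)$, where $G$ is the normalized kernel matrix of $n$ samples in $\mathbb R^d$. For fractional $\alpha$ and fixed accuracy, the estimators of Gong, Dong, Yu and Dong have worst-case cost $n^{2+1/(2\alpha)}$. Later methods lower this to about $n^2$, the size of $G$. We show that for the Gaussian kernel and every fixed $\alpha>1$, the same error guarantee is attained in time
$$d\,n^{\gamma(\alpha)+o(1)}\epsilon^{-O(1)},\qquad \gamma(\alpha)=\max\Big\{1+\frac1\alpha,\ \frac54+\frac1{4\alpha}\Big\}.$$
Nothing is assumed about the data, the bandwidth or the condition number, and fast matrix multiplication is not used. The estimator treats each scale of the spectrum separately. At each scale it replaces a submatrix of $G$ by a signed sum of sparsely factored matrices, obtained by hashing. The result extends to the Laplace, Matérn and rational quadratic kernels and, for Gaussian kernels, to mutual information and total correlation.

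## I. Introduction

Entropy and mutual information are common objectives in machine learning, but they are defined through densities that are hard to estimate in high dimension. The matrix-based Rényi's entropy [1], [2] uses the eigenvalues of a normalized kernel matrix $G$ instead. Evaluating it by a standard eigendecomposition takes cubic time.

Gong et al. [3] combined stochastic trace estimation with Taylor, Chebyshev and Lanczos approximations of $G^\alpha$. Their theorems for fractional $\alpha$ use $O(\epsilon^{-2})$ random vectors. The polynomial degree either depends on the condition number or is of order $(n/\epsilon)^{1/(2\alpha)}$. They also accelerate each product by a block low-rank approximation, whose error bound involves $\|G^{-1}\|$. Dong et al. [4] reduced the number of vectors to $O(1/\epsilon)$. The Schatten-norm algorithms of Musco et al. [5] and of Dereziński and Sidford [6] give time $\tilde O(n^2\operatorname{poly}(1/\epsilon))$ for every $\alpha>1$ once $G$ is formed. This is the best published bound we know for fractional orders.

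Some other tasks on Gaussian kernel matrices can be done without forming the matrix. These include estimating the sum of the entries, which handles $\alpha=2$, estimating the top eigenvalue, and sparsifying the graph Laplacian [7], [8]. Indyk et al. [9] approximate one matrix-vector product in time $\tilde O(dn^{1.89}/\epsilon^2)$, assuming that the unnormalized entries sum to $O(n)$. Estimates from a small sample converge to a truncated version of the entropy [10].

Our contributions are as follows.

- For every $\alpha>1$, we estimate the entropy of any Gaussian kernel matrix in time $d\,n^{\gamma(\alpha)+o(1)}\epsilon^{-O(1)}$, with the error guarantee of [3] (Theorem 1).
- We write the Gaussian kernel, up to negligible error, as a signed sum of kernels that admit weighted hashing. We compute sparse spectral approximations of these kernels (Theorem 2).
- We extend the bound to other radial kernels and to multivariate information measures (Corollaries 1 and 2).

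The table compares the exponents of $n$ at fixed accuracy.

| Order $\alpha$ | Gong et al. [3] | [5], [6] | Theorem 1 |
|---|---|---|---|
| $1.5$ | $2.33$ | $2$ | $1.67$ |
| $2.5$ | $2.20$ | $2$ | $1.40$ |
| $4.5$ | $2.11$ | $2$ | $1.31$ |

Unlike the theorems of [3], our result needs the sample points and does not cover arbitrary positive semi-definite (PSD) matrices or orders $\alpha<1$.

Several ideas come from earlier work. Counting eigenvalues scale by scale with linear solvers is the approach of [5]. Random Fourier and random binning features are from [11], and weighted hashing was used for spectral approximation in [12]. Our hash family has the collision exponent of [13] and the tree structure of [14]. It uses the Poisson representation of Brown–Resnick processes [15]. The exponent $1/4$ in Theorem 2 comes from the same optimization as in kernel density estimation [16].

## II. Preliminaries

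**Definition 1** [1]. Let $K$ be the kernel matrix of $x_1,\dots,x_n\in\mathbb R^d$, normalized to have unit diagonal, and let $G=K/n$. The matrix-based Rényi's entropy of order $\alpha$ is
$$S_\alpha(G)=\frac1{1-\alpha}\log_2\operatorname{tr}(G^\alpha).$$

The joint entropy of several variables is the entropy of the normalized Hadamard product of their kernel matrices. Mutual information and total correlation are signed sums of such entropies [2].

Until Section IV-E the kernel is Gaussian. After rescaling the points,
$$K_{ij}=e^{-u_{ij}/2},\qquad u_{ij}=\|x_i-x_j\|^2 .$$
We fix $\alpha>1$ and estimate $T=\operatorname{tr}(K^\alpha)\in[n,n^\alpha]$ to relative error $\epsilon$.

We write $\circ$ for the Hadamard product, $K^{\circ t}$ for the entrywise power, and $K_S$ for a principal submatrix. The spectral and Schatten norms are $\|\cdot\|$ and $\|\cdot\|_p$. Eigenvalues $\lambda_i$ are listed in decreasing order and padded with zeros. Time is the number of operations on real numbers, including rounding, elementary functions and draws from standard distributions.

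Let $L=\ln n$, with $n$ large. We may assume $\epsilon\ge1/n$, since otherwise a full eigendecomposition fits within the claimed time. We use the following conventions.

- $a\lesssim b$ means $a\le n^{o(1)}\epsilon^{-O(1)}b$, with an absolute constant in the exponent of $\epsilon$.
- A quantity is *negligible* if it is at most $n^{-c}$ for a constant $c$ that we may choose. This choice affects only the $n^{o(1)}$ factors.
- An event holds *with high probability* (w.h.p.) if its failure probability is negligible. Expected running times count only runs in which no such failure occurs.
- $C$ denotes a sufficiently large constant, which may depend on $\alpha$ and $c$.

We use three elementary facts.

**(F1)** Let $\xi\sim N(0,tI)$ and let $\vartheta$ be uniform on $[0,2\pi]$. The *Fourier feature* $\phi_i=\sqrt2\cos(\langle\xi,x_i\rangle+\vartheta)$ satisfies $\mathbb E\phi\phi^\top=K^{\circ t}$. Also $X\circ K^{\circ t}=\mathbb E\,UXU^*$ for the unitary matrix $U=\operatorname{diag}(e^{\mathrm i\langle\xi,x_i\rangle})$. Hence Hadamard multiplication by a mixture of the matrices $K^{\circ t}$ preserves the PSD property and increases no Schatten norm. By the Gamma integral, the matrix with entries $(1+u_{ij}/h)^{-p}$ is such a mixture for $h>0$ and $p\ge0$.

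**(F2)** If $K$ has order $m$ and $0\le t\le1$, then $\|K^{\circ t}\|\le m^{1-t}\|K\|^t$. Indeed, for a nonnegative unit vector $v$, Hölder's inequality gives $\sum v_iv_jK_{ij}^t\le(\sum v_iv_j)^{1-t}(v^\top Kv)^t$.

**(F3)** Suppose some PSD matrices each have norm at most $b$, and each index lies in the support of at most $\Delta$ of them. Then their sum has norm at most $\Delta b$.

We write $X\approx_{\eta,\mu}Y$ if
$$(1-\eta)(Y+\mu I)\preceq X+\mu I\preceq(1+\eta)(Y+\mu I).$$

**Lemma 1.** Let $X$ be a sum of independent PSD matrices of order at most $n$, each of norm at most $\rho$. If $0<\eta\le1$ and $\rho\le\eta^2\mu/(CL)$, then w.h.p. $X\approx_{\eta,\mu}\mathbb EX$.

*Proof.* Conjugate by $(\mathbb EX+\mu I)^{-1/2}$. The centered summands then have norm at most $\rho/\mu$ and total variance at most $\rho/\mu$. The matrix Bernstein inequality [17] bounds the failure probability by $2n\exp(-3\eta^2\mu/(8\rho))$. ∎

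**Lemma 2** [18]. Let $X$ be PSD. The average of $g^\top Xg$ over $O(\zeta^{-2}\ln(2/\delta))$ standard Gaussian vectors lies in $(1\pm\zeta)\operatorname{tr}X$ with probability at least $1-\delta$.

## III. Approximating Matrix-based Rényi's Entropy: A Multiscale Approach

### A. Soft Rank

For a PSD matrix $X$ and a scale $\theta>0$, define the *soft rank*
$$N_\theta(X)=\sum_i e^{-\theta/\lambda_i(X)},$$
where zero eigenvalues contribute zero. It is a smooth count of the eigenvalues above $\theta$. The Gamma integral and the bound $e^{-1/x}=O(x^\alpha)$ give
$$T=\frac1{\Gamma(\alpha)}\int_0^\infty\theta^{\alpha-1}N_\theta(K)\,d\theta,\qquad N_\theta(K)=O(T/\theta^\alpha).\tag{1}$$

The soft rank tolerates perturbations of low rank as well as perturbations of small norm.

**Lemma 3.** Let $X$ and $Y$ be PSD of order at most $n$.

(a) If $\operatorname{rank}(X-Y)\le r$, then $|\operatorname{tr}f(X)-\operatorname{tr}f(Y)|\le r$ for every monotone $f:[0,\infty)\to[0,1]$.

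(b) If $\zeta\le L^{-4}$ and $|\lambda_i(X)-\lambda_i(Y)|\le\zeta(\lambda_i(Y)+\theta)$ for all $i$, then
$$|N_\theta(X)-N_\theta(Y)|\le O(\zeta L^2)N_\theta(Y)+n^{-3}.$$

*Proof.* (a) By interlacing, the numbers of eigenvalues of $X$ and $Y$ in any half-line differ by at most $r$. Integrate over the level sets of $f$.

(b) Rescale so that $\theta=1$, and let $x=\lambda_i(X)$ and $y=\lambda_i(Y)$. If $y\le1/(5L)$, then $x\le1/(4L)$, and both terms lie in $[0,n^{-4}]$. Otherwise $x\ge y/2$, and $|1/x-1/y|\le2\zeta(y+1)/y^2=O(\zeta L^2)$. ∎

### B. Entropy Approximation

The following proposition is proved in Section IV.

**Proposition 1.** Suppose we are given $\Lambda\le n$ with $T\le\Lambda^\alpha$, and a scale $\theta$ such that $z=\Lambda/\theta$ lies in $[1/(3L),\,n^{1/\alpha}/\epsilon]$. Algorithm 3 returns $\hat N_\theta$ with $|\hat N_\theta-N_\theta(K)|\le\epsilon z^\alpha/L$ w.h.p. Its expected time is
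$$\lesssim d\Big(n+\min\big\{n^{2-2/\alpha}z^{3-\alpha},\ n^{5/4-5/(4\alpha)}z^2\big\}\Big).\tag{2}$$

> **Algorithm 1: Entropy estimation via soft ranks**
>
> **Input:** Points $x_1,\dots,x_n$, order $\alpha>1$, accuracy $\epsilon$.
>
> 1. Set $\Lambda=n$.
> 2. Let $\theta_j=\epsilon\Lambda n^{-1/\alpha}(1+\epsilon)^j$ for $j=0,1,\dots$, up to the first value above $2L\Lambda$.
> 3. Compute $\hat T=\Gamma(\alpha+1)^{-1}\sum_{j\ge1}(\theta_j^\alpha-\theta_{j-1}^\alpha)\hat N_{\theta_j}$.
> 4. If $\hat T<\Lambda^\alpha/4$, replace $\Lambda$ by $2^{-1/\alpha}\Lambda$ and go to step 2.
> 5. **Return** $\tilde S_\alpha(G)=\frac1{1-\alpha}\log_2(\hat T/n^\alpha)$.

**Theorem 1.** Fix $\alpha>1$. Let $G$ be the normalized Gaussian kernel matrix of any $n$ points in $\mathbb R^d$, with any bandwidth, and let $\epsilon,\delta\in(0,1/2)$. In time
$$d\,n^{\gamma(\alpha)+o(1)}\,\epsilon^{-O(1)}\ln(1/\delta),\qquad\gamma(\alpha)=\max\Big\{1+\frac1\alpha,\ \frac54+\frac1{4\alpha}\Big\},$$
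one can compute $\tilde S_\alpha(G)$ such that, with probability at least $1-\delta$,
$$\big|S_\alpha(G)-\tilde S_\alpha(G)\big|\le\Big|\frac1{1-\alpha}\log_2(1-\epsilon)\Big|.$$

*Proof.* Consider a round of Algorithm 1 in which $T\le\Lambda^\alpha$, as is the case initially.

Since $N_\theta\le n$, the scales below $\theta_1$ contribute $O(n\theta_1^\alpha)=O(\epsilon\Lambda^\alpha)$ to (1). Since $\|K\|\le\Lambda$, the scales above $2L\Lambda$ contribute at most
$$\frac T{\Gamma(\alpha)}\int_{2L}^\infty y^{\alpha-1}e^{-y}\,dy\le\frac Tn .$$
The soft rank decreases in $\theta$. With exact soft ranks, the $j$-th term of $\hat T$ is therefore at most the contribution of $[\theta_{j-1},\theta_j]$. It is also at least $(1+\epsilon)^{-\alpha}$ times the contribution of $[\theta_j,(1+\epsilon)\theta_j]$.

There are $O(L/\epsilon)$ terms. By Proposition 1, each is estimated with error $O(\epsilon^2\Lambda^\alpha/L)$. Hence $|\hat T-T|\le C\epsilon\Lambda^\alpha$.

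Run the algorithm with accuracy $\epsilon/(8C)$, so that the error is at most $\epsilon\Lambda^\alpha/8$. If it continues, then $T<\Lambda^\alpha/2$, so the next value of $\Lambda$ is valid. If it stops, then $T\ge\Lambda^\alpha/8$, so $|\hat T-T|\le\epsilon T$. This gives the stated error. Because $T\ge n$, there are $O(L)$ rounds.

For the running time we bound the minimum in (2).

- If $\alpha\le3$, the first term is largest at $z=n^{1/\alpha}/\epsilon$, where it is $\lesssim n^{1+1/\alpha}$.
- If $\alpha>3$, the first term decreases in $z$ and the second increases. They meet at $z=n^{3/(4\alpha)}$, where both equal $n^{5/4+1/(4\alpha)}$.

Stop a run once it exceeds twenty times the bound on its expected time. It then succeeds with probability at least $9/10$. The median of $O(\ln(1/\delta))$ runs has the required confidence. ∎

**Remark 1.** For $\alpha>3$, no algorithm that sees only finite-precision entries of $G$ can attain this time. Place the points on a line, so far apart that $T\le1.1n$ and all off-diagonal entries round to zero. Merging a random set of $\lceil(4n)^{1/\alpha}\rceil$ points raises $T$ to at least $4n$. One query detects the change with probability $O(n^{2/\alpha-2})$. So $\Omega(n^{2-2/\alpha})$ queries are needed, and $2-2/\alpha>\gamma(\alpha)$.

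## IV. Approximating Matrix-based Rényi's Entropy: Sparse Factorization by Hashing

### A. Weighted Hash Tables

A *table* on $m$ points is a finite family of vectors $w\in[0,1]^m$, stored sparsely. We call the support $B$ of $w$ its *bucket*. Let $J=\lceil L^{3/4}\rceil$.

**Lemma 4.** There is $\Delta=\exp(O(L^{15/16}))$ such that any $m\le n$ points admit a random table with the following properties.

(i) Every index lies in at most $\Delta$ buckets.

(ii) $\mathbb E\sum_ww_iw_j=e^{-u_{ij}/2}(1+u_{ij})^{-J}$, up to negligible error.

(iii) The expected number of buckets containing both $i$ and $j$ is at most $\Delta e^{-u_{ij}/2}$.

(iv) The table can be sampled in time $dm\Delta$, up to negligible total variation distance.

The proof is in Appendix A. We draw polynomially many tables in expectation, so we may treat the sampler as exact.

### B. Correcting the Kernel

The extra factor in (ii) is far from one. We remove it by a signed combination of bandwidths. For $h\in\{1,\lceil\ln L\rceil\}$, define
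$$(P_h)_{ij}=e^{-u_{ij}/2}(1+u_{ij}/h)^{-Jh}.$$
By (ii), a table for the points $x_i/\sqrt h$ has $\mathbb E\sum_w ww^\top=P_h^{\circ1/h}$, up to negligible error.

**Lemma 5.** There are $O(L)$ pairs $(t_k,\beta_k)\in[0,1]\times\mathbb R$, computable in time $L^{O(1)}$ and independent of the points, with the following properties. The sum $\bar\beta=\sum_k|\beta_k|$ satisfies $1\le\bar\beta\le n^{o(1)}$, and
$$K=\sum_k\beta_kQ_k,\qquad Q_k=P_h\circ K^{\circ t_k},$$
up to negligible error in each entry.

The proof is in Appendix B. By (F1), each $Q_k$ is PSD with unit diagonal, and $\|Q_k\|_\alpha\le\|K\|_\alpha$.

### C. Sparse Spectral Approximation

An average of independent tables converges slowly, because rare large buckets have large norm. We give two remedies. The first discards large buckets, which causes an error of small trace. The second uses splitting and Russian roulette, a classical Monte Carlo device, to sample large buckets more often.

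**Theorem 2.** Let $K$ be the Gaussian kernel matrix of $m\le n$ points, and let $Q=P_h\circ K^{\circ t}$ with $t\ge0$. Suppose we are given $\eta\le1/2$, $\mu$ and $z$ such that $1/\eta\lesssim1$, $1/\mu\lesssim1$ and $\|K\|\le z\mu$.

(a) Let $h=1$ and $r>0$. In time $\lesssim d(m+m^2z/r)$ one can compute a sparse matrix $V$ such that w.h.p. $VV^\top\approx_{\eta,\mu}Q-H$, for some PSD matrix $H$ with $\operatorname{tr}H\le\mu r$.

(b) Let $h=\lceil\ln L\rceil$. In expected time $\lesssim d(m+m^{5/4}z^{3/4})$ one can compute a sparse matrix $V$ such that w.h.p. $VV^\top\approx_{\eta,\mu}Q$.

In both cases the number of nonzero entries of $V$ is at most the running time.

*Proof of (a).* Let $b=\min\{m,\lceil\Delta mz/r\rceil\}$. Draw $s=\lceil C\Delta bL/(\eta^2\mu)\rceil$ tables, and discard every vector whose bucket has more than $b$ points. For each remaining $w$, give $V$ the column $s^{-1/2}w\circ\phi$, where $\phi$ is an independent Fourier feature for $K^{\circ t}$. This takes time $\lesssim dmb$.

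Let $H=(\mathbb E\sum_{|B|>b}ww^\top)\circ K^{\circ t}$, where the sum is over one table. By (ii), $\mathbb EVV^\top=Q-H$ up to negligible error. If $b=m$, then $H=0$. Otherwise (iii) gives
$$\operatorname{tr}H\le\mathbb E\sum_{|B|>b}|B|\le\frac1b\,\mathbb E\sum|B|^2\le\frac\Delta b\sum_{i,j}K_{ij}\le\frac{\Delta mz\mu}b\le\mu r.$$
By (i) and (F3), each table contributes a PSD matrix of norm at most $2\Delta b/s$. Lemma 1, with accuracy $\eta/2$, completes the proof. ∎

For part (b), put $\nu=\min\{m,z\mu\}\ge1$ and $\rho=\eta^2\mu/(Ch^2L)$. For $0\le j\le h$ and a set of indices $B$, define
$$b_j(B)=|B|^{j/h}\nu^{1-j/h}.$$

> **Algorithm 2: Sparse factorization by splitting and thinning**
>
> 1. Start with $\lceil\nu/\rho\rceil$ pairs $(\omega,w)$. Each $w$ is the all-ones vector, and the weights $\omega$ are equal and sum to one.
> 2. For $j=0,\dots,h-1$:
>    - *Split.* For each pair $(\omega,w)$ with bucket $B$, draw $s=\lceil\Delta m^{1/h}\rceil$ tables for the points $x_i/\sqrt h$, $i\in B$. Replace the pair by all pairs $(\omega/s,\,w\circ w')$ with $w'$ in these tables.
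>    - *Thin.* Keep each new pair $(\omega,w)$, with bucket $B$, independently with probability $\omega\,b_{j+1}(B)/\rho$. If it is kept, divide its weight by this probability.
> 3. **Return** the matrix $V$ with one column $\sqrt\omega\,w\circ\phi$ for each pair, using independent Fourier features $\phi$ for $K^{\circ t}$.

*Proof of (b).* Let $E_j=P_h^{\circ(1-j/h)}\circ K^{\circ t}$. After $j$ iterations, define
$$X_j=\sum_{(\omega,w)}\omega\,(ww^\top)\circ E_j .$$
Then $X_0=Q$. By (F1) and (F2), a vector $w\in[0,1]^m$ with bucket $B$ satisfies
$$\|(ww^\top)\circ E_j\|\le\|K_B^{\circ(1-j/h)}\|\le b_j(B).$$

*Accuracy.* We claim that $\omega\,b_j(B)\le\rho$ for every pair after $j$ iterations, with equality when $j\ge1$. This holds for $j=0$.

For $B'\subseteq B$ we have $b_{j+1}(B')\le m^{1/h}b_j(B)$. So each pair produced by a split has weight times $b_{j+1}(B')$ at most $\rho/\Delta$. The thinning probabilities are therefore at most one, and the claim holds for $j+1$.

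After a split, consider the sum $\sum\omega(ww^\top)\circ E_{j+1}$. By (F3), each table contributes a PSD matrix of norm at most $\rho$. By (ii), the conditional mean of the sum is within $n^{-c}\operatorname{tr}X_j$ of $X_j$ in norm. Inductively $\operatorname{tr}X_j\le2m(1+\mu)$, so this bias is at most $\eta\mu/(10h)$.

Thinning is unbiased, and its independent summands have norm at most $\rho$. Step 3 is unbiased because $E_h=K^{\circ t}$, and its summands have norm at most $2\omega|B|=2\rho$.

Apply Lemma 1 conditionally to each of these $2h+1$ steps, with accuracy $\eta/(10h)$. Together with the $h$ biases, this gives $VV^\top\approx_{\eta,\mu}Q$.

*Time.* Let $1\le j\le h$ and $\tau=j/h$. Thinning preserves expected weights. By (iii), the expected total weight of the buckets containing two given indices $i,k$ is at most $\Delta^hK_{ik}^\tau$. With (F2), this gives
$$\mathbb E\sum\omega|B|\le\Delta^hm,\qquad\mathbb E\sum\omega|B|^2\le\Delta^hm\cdot m^{1-\tau}\nu^\tau .$$
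Since $\omega\,b_j(B)=\rho$, Hölder's inequality yields
$$\mathbb E\sum|B|=\frac{\nu^{1-\tau}}\rho\,\mathbb E\sum\omega|B|^{1+\tau}\le\frac{\Delta^h}\rho\,m\nu\Big(\frac m\nu\Big)^{\tau(1-\tau)}\le\frac{\Delta^h}\rho\,m^{5/4}\nu^{3/4}.$$
Here $\Delta^h=n^{o(1)}$ and $\nu^{3/4}/\rho\lesssim z^{3/4}$. The initial buckets have total size at most $m+m\nu/\rho\lesssim m+m^{5/4}z^{3/4}$. Each point of a bucket costs $O(ds\Delta)=dn^{o(1)}$ operations in the next iteration. ∎

### D. Soft Rank Approximation

Once large buckets are discarded, the signed sum in Lemma 5 may have large negative eigenvalues. Their number is small, so we handle them with a polynomial that stays positive and bounded on the whole spectrum. Let
$$\psi(x)=\frac12\sum_{j=0}^{M-1}\binom{2j}j4^{-j}\Big(1-\frac{x^2}4\Big)^j,\qquad M=\lceil CL/\eta^2\rceil .$$
This is a truncation of the binomial series for $1/|x|$. On $[-2,2]$ we have $0<\psi\le M$. On $[\eta,2]$ we have
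$$|\psi(x)-1/x|\le2\eta^{-2}e^{-M\eta^2/4},$$
which is negligible for the value of $\eta$ used below.

> **Algorithm 3: Soft rank estimation**
>
> **Input:** Points $x_1,\dots,x_n$, bound $\Lambda$, scale $\theta=\Lambda/z$, accuracy $\epsilon$.
>
> 1. Select part (a) of Theorem 2 if the first term of the minimum in (2) is smaller, and part (b) otherwise. This fixes $h$ and the pairs $(t_k,\beta_k)$.
> 2. Set $\zeta=\epsilon/L^4$, $\eta=\zeta^2/(72\bar\beta)$ and $r=\zeta z^\alpha$.
> 3. Form $S$ by keeping each index independently with probability $q=\min\{1,CL/(\zeta^2\theta)\}$. Set $\mu=q\theta$.
> 4. For each $k$, obtain $V_k$ by applying Theorem 2 to $(Q_k)_S$, with $3z$ and $\eta r$ in place of $z$ and $r$.
> 5. Define, without forming them,
> $$D=\mu I+\frac1{\bar\beta}\sum_k|\beta_k|V_kV_k^\top,\quad X=\sum_k\beta_kV_kV_k^\top+5\eta\bar\beta D,\quad F=\frac\mu{\bar\beta}\,\psi\Big(\frac{D^{-1}X}{\bar\beta}\Big)D^{-1}.$$
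> 6. **Return** the estimate of $\operatorname{tr}e^{-F}$ from Lemma 2, using $\lceil CL/\zeta^2\rceil$ vectors.

*Proof of Proposition 1.* By (1), $N_\theta(K)=O(z^\alpha)$. We show that each of the four steps below adds an error of $O(\zeta L^2z^\alpha+n^{-3})$. For large $n$, the total is at most $\epsilon z^\alpha/L$.

*Step 1: subsampling.* Write $K$ as the Gram matrix of unit vectors $v_i\in\mathbb R^n$. The nonzero eigenvalues of $K_S/q$ are those of $q^{-1}\sum_{i\in S}v_iv_i^\top$. Lemma 1 gives, w.h.p.,
$$|\lambda_i(K_S/q)-\lambda_i(K)|\le\zeta(\lambda_i(K)+\theta)\quad\text{for all }i.$$
This is trivially true when $q=1$. By Lemma 3(b), $N_\mu(K_S)=N_\theta(K_S/q)$ is within the allowed error of $N_\theta(K)$. We also obtain $\|K_S\|\le3z\mu$. Since $\Lambda\ge n^{1/\alpha}$, we have $\mu\ge\min\{\theta,1\}\ge\epsilon$, so Theorem 2 applies.

Let $A=\bar\beta^{-1}\sum_k|\beta_k|Q_k$. This matrix is PSD with unit diagonal, and $\|A\|_\alpha\le\Lambda$. Hence $\lambda_i(A)\le\Lambda i^{-1/\alpha}$. The same sampling argument shows that
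$$\lambda_i(A_S)\le(2z\,i^{-1/\alpha}+1)\mu\le3\mu/\zeta\qquad\text{for }i>r.\tag{3}$$

*Step 2: sparse factors.* Let $H_k$ be the error matrices from Theorem 2, with $H_k=0$ in case (b). Then
$$\pm\big(V_kV_k^\top+H_k-(Q_k)_S\big)\preceq2\eta(V_kV_k^\top+\mu I),\qquad D\preceq2(A_S+\mu I).\tag{4}$$
The matrix $H=\sum_k\beta_kH_k$ satisfies $\|H\|_1\le\eta\bar\beta\mu r$. Let $H'$ be the part of $H$ whose eigenvalues exceed $\eta\bar\beta\mu$ in absolute value. Then $\operatorname{rank}H'\le r$ and $\pm(H-H')\preceq\eta\bar\beta D$.

Summing (4) over $k$ and using Lemma 5 gives
$$\pm\Big(\sum_k\beta_kV_kV_k^\top+H'-K_S\Big)\preceq4\eta\bar\beta D .$$
So the matrix $Y=X+H'$, which is used only in the analysis, satisfies
$$\eta\bar\beta D\preceq Y-K_S\preceq9\eta\bar\beta D.\tag{5}$$
By (3) and (4), $\lambda_i(D)\le8\mu/\zeta$ for $i>r$. By the choice of $\eta$, it follows that $\lambda_i(Y-K_S)\le\zeta\mu$ for $i>r$. Thus $Y-K_S$ is a PSD matrix of norm at most $\zeta\mu$ plus a PSD matrix of rank at most $r$. By Lemma 3, $N_\mu(Y)$ is within the allowed error of $N_\mu(K_S)$.

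*Step 3: inversion.* Let
$$Z=\bar\beta^{-1}D^{-1/2}XD^{-1/2},\qquad Z'=\bar\beta^{-1}D^{-1/2}YD^{-1/2}.$$
The definitions give $\|Z\|\le1+5\eta\le2$ and
$$F=(\mu/\bar\beta)\,D^{-1/2}\psi(Z)D^{-1/2}.$$
In particular, $0\preceq F\preceq MI$.

By (5), $Z'\succeq\eta I$. Since $Z-Z'$ has rank at most $r$, at most $r$ eigenvalues of $Z$ lie below $\eta$. Replace each such eigenvalue $x$ by $1/\psi(x)$, and call the result $\hat Z$. Then $\hat Z\succ0$, and $\|\psi(Z)-\hat Z^{-1}\|$ is negligible. Moreover,
$$\operatorname{rank}(\hat Z^{-1}-Z'^{-1})=\operatorname{rank}(\hat Z-Z')\le2r .$$
Now $(\mu/\bar\beta)D^{-1/2}Z'^{-1}D^{-1/2}=\mu Y^{-1}$. So $F$ is negligibly close to a PSD matrix that differs from $\mu Y^{-1}$ by rank at most $2r$. Lemma 3(a), with $f(x)=e^{-x}$, gives
$$|\operatorname{tr}e^{-F}-N_\mu(Y)|\le2r+n^{-3}.$$

*Step 4: trace estimation.* Lemma 2 adds an error of at most $\zeta\operatorname{tr}e^{-F}=O(\zeta z^\alpha)$. We apply $e^{-F}$ through its Taylor polynomial of degree $O(M)$, whose error is negligible. Each vector then requires $O(M^2)$ products with $X$ and solves with $D$. Each operation amplifies earlier errors by at most $n^{O(1)}$, so solves with relative error $n^{-CM^2}$ suffice.

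*Running time.* Let $m=|S|$, and write $D=\mu I+VV^\top$ by concatenating the scaled factors $V_k$. We solve systems in $D$ by randomized coordinate descent [19], choosing coordinates uniformly.

If the current error vector is $e$, exact minimization in coordinate $i$ lowers $e^\top De$ by $(De)_i^2/D_{ii}$. We have $D\succeq\mu I$, and (4) gives $D_{ii}\le2(1+\mu)$. So the expected relative decrease in one step is at least
$$\frac{\mu}{2m(1+\mu)}.$$
By Markov's inequality, $\lesssim m$ steps reach the required accuracy w.h.p.

We maintain the product of $V^\top$ with the current iterate, so a step reads only one row of $V$. A solve therefore takes expected time $\lesssim m+\operatorname{nnz}(V)$, and so does a product with $X$. Since $M\lesssim1$, the total cost is $\lesssim n$ plus the cost in Theorem 2.

Finally, w.h.p. $m\lesssim n/\theta=zn/\Lambda\le zn^{1-1/\alpha}$. Hence
$$\frac{m^2z}{\eta r}\lesssim n^{2-2/\alpha}z^{3-\alpha},\qquad m^{5/4}z^{3/4}\lesssim n^{5/4-5/(4\alpha)}z^2,$$
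which proves (2). ∎

### E. Other Kernels, Mutual Information and Total Correlation

**Corollary 1.** Theorem 1 holds for any given convex combination of $p$ Gaussian kernels, with the time multiplied by $p^{O(1)}$. It also holds for every fixed kernel
$$\varphi(x,y)=\int e^{-t\|x-y\|^2/2}\,\pi(dt),$$
where $\pi$ is a probability measure with $\int(t^a+t^{-a})\,\pi(dt)<\infty$ for some $a>0$. Here quadrature rules for $\pi$, which do not depend on the data, are taken as given. This class includes the Laplace kernel $e^{-\|x-y\|_2}$ and the Matérn and rational quadratic kernels.

*Proof.* Let $K=\sum_{l=1}^p\omega_lK^{(l)}$ with $\omega_l>0$. We may assume $p\le n$. Define $Q_k=\sum_l\omega_lQ_k^{(l)}$. Since $\omega_lK^{(l)}\preceq K$, we have $\|Q_k\|_\alpha\le p\Lambda$. The bound (3) grows by a factor $p$, which we offset by dividing $\eta$ by $p$.

In step 4 of Algorithm 3, apply Theorem 2 to each $(Q_k^{(l)})_S$ with $\mu_l=\mu/(p\omega_l)$ and $3pz$ in place of $\mu$ and $3z$. This is allowed because $\|K_S^{(l)}\|\le3z\mu/\omega_l=3pz\mu_l$. As $\sum_l\omega_l\mu_l=\mu$, the weighted sums of the outputs satisfy (4) and the same trace bound as before. The rest of the proof is unchanged.

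For the second claim, $\pi$ has negligible mass outside $[n^{-C},n^C]$, and we move that mass to $t=1$. On an interval $[b,2b]$, the function $t\mapsto e^{-tu/2}$ differs from its Taylor polynomial of degree $k-1$ about the midpoint by at most
$$e^{-bu/2}(bu/4)^k/k!\le2^{-k}.$$
So Gauss quadrature with $O(L)$ nodes on each dyadic interval has negligible error, uniformly in $u$. Its weights are positive. We obtain a mixture of $O(L^2)$ Gaussian kernels whose Schatten norm differs negligibly from $\|K\|_\alpha$. ∎

**Corollary 2.** With Gaussian kernels, the joint entropy, mutual information and total correlation of a fixed number of variables can be estimated to additive error $\epsilon$ in the time of Theorem 1. Here $d$ is the total dimension of the variables.

*Proof.* A Hadamard product of Gaussian kernel matrices is the Gaussian kernel matrix of the concatenated, rescaled samples. Apply Theorem 1 to each entropy term. ∎

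## V. Conclusion

For Gaussian kernels and their scale mixtures, the matrix-based Rényi's entropy of any order $\alpha>1$ can be estimated polynomially faster in $n$ than the kernel matrix can be written down. The exponent is $1+1/\alpha$ up to $\alpha=3$ and then decreases to $5/4$. The result is asymptotic. We have not optimized the $n^{o(1)}$ factor or the power of $1/\epsilon$, and we report no experiments. We do not know whether almost linear time is possible for fractional orders.

## Appendix

### A. Proof of Lemma 4

Let $W=C\sqrt L$. We build the table by repeatedly splitting the all-ones vector.

*One split.* Let $a\in[0,2]$, and let $w$ have bucket $B$. Choose one of the points $x_i$, $i\in B$, as a center $o$, and define
$$\ell_i(g)=\langle g,x_i-o\rangle-\tfrac a2\|x_i-o\|^2,\qquad\chi(t)=(2/\pi)^{1/4}e^{-a^2/16}e^{-t^2}\mathbf 1\{|t|\le W\}.$$
Draw a random set of pairs $(g,y)\in\mathbb R^d\times\mathbb R$ with intensity $N(0,I)(dg)\,e^{ay}dy$, as follows.

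- If $a=0$, draw one Gaussian vector $g$, and let $y$ range over a uniformly shifted copy of $\mathbb Z$.
- If $a>0$, use the Poisson process with this intensity.

Each pair gives a child vector with entries $w_i\chi(y-\ell_i(g))$. Zero children are discarded.

Let $i,j\in B$, $u=u_{ij}$ and $Z\sim N(0,u)$. For every nonnegative function $f$,
$$\mathbb E\sum_{(g,y)}f(y-\ell_i,\,y-\ell_j)=e^{-a^2u/8}\,\mathbb E\int f(t-Z/2,\,t+Z/2)\,e^{at}\,dt.\tag{6}$$
To see this, take $o=0$ and substitute $y=t+(\ell_i+\ell_j)/2$. The factor $e^{a(\ell_i+\ell_j)/2}$ equals $e^{-a^2u/8}$ times the density of $N(a(x_i+x_j)/2,I)$ with respect to $N(0,I)$. Under the shifted law, $\ell_i-\ell_j$ is Gaussian with mean zero and variance $u$.

First take $f(t,t')=\chi(t)\chi(t')$. Without the cutoff at $W$, the right side of (6) is
$$e^{-a^2u/8}\,\mathbb Ee^{-Z^2/2}=e^{-a^2u/8}(1+u)^{-1/2}.\tag{7}$$
Wherever the cutoff acts, $2t^2+Z^2/2>W^2$. So the cutoff changes this value by $O(e^{-W^2/2})$, which is negligible.

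Next take $f$ to be the indicator of $[-W,W]^2$. This forces $|t|\le W$ and $|Z|\le2W$. So the expected number of children containing both $i$ and $j$ is at most
$$2We^{aW}\,e^{-a^2u/8}\min\{1,\,2W/\sqrt u\}.\tag{8}$$

*The table.* Perform $2J$ rounds, splitting every current vector independently in each round. The first $J$ rounds use $a=0$. The remaining rounds use $a_l=\sqrt{v_l-v_{l-1}}$ for $l=1,\dots,J$, where
$$v_0=0,\qquad v_l=4(1+L^{-1/8})^{l-J}\quad(l\ge1).$$
Then $\sum a_l^2=4$ and $\sum a_l\le2\sqrt J$. Let $p=\lceil L\rceil$ and
$$\Delta_0=\prod_{\text{rounds}}(2We^{aW}+p)\le(2W+p)^{2J}e^{2W\sqrt J}=\exp(O(L^{7/8})).$$
Multiplying (7) over all rounds gives (ii). Multiplying (8) gives (iii) for any $\Delta\ge\Delta_0$.

*Overlap.* Fix an index $i$, and consider a parent containing it. If $a=0$, at most $2W+1$ children contain $i$. If $a>0$, their number is Poisson with mean at most $2We^{aW}$. A Poisson variable of mean $\lambda$ has $p$-th moment at most $(\lambda+p)^p$.

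By Minkowski's inequality, applied round by round, the number of buckets containing $i$ has $p$-th moment at most $\Delta_0^p$. So w.h.p. it is at most $e^C\Delta_0$, for every $i$ and every round. If this fails, we define the table to be empty. This gives (i) and preserves (iii). By the Cauchy–Schwarz inequality, it changes the expectation in (ii) negligibly.

*Sampling.* In a round with $a=0$, each point lists its own values of $y$, and sorting forms the children.

Consider the Poisson round with parameter $a_l$. Let $R$ be the largest distance from the center $o$ to a point of the bucket being split. We claim that w.h.p., for all these buckets,
$$R\le e^{\sqrt L},\qquad a_lR\le L^{-1/16}W.\tag{9}$$
By (8), two points at distance more than $e^{\sqrt L}$ share at most $(4W^2e^{-\sqrt L})^J$ buckets in expectation after the first $J$ rounds. This is negligible, which proves the first bound.

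For $l=1$, the second bound follows from the first, because $a_1^2=\exp(-(1+o(1))L^{5/8})$. For $l\ge2$, two points with $v_{l-1}u_{ij}>W^2$ share at most $\Delta_0e^{-W^2/8}$ buckets in expectation before this round. So w.h.p. $v_{l-1}R^2\le W^2$. Since $a_l^2=L^{-1/8}v_{l-1}$, (9) follows.

Restrict the intensity to the pairs whose child contains $i$, and normalize it. Under this law, $g\sim N(a_l(x_i-o),I)$. So $\ell_i$ is Gaussian with mean in $[0,a_lR^2/2]$ and standard deviation at most $R$. By (9) and a union bound, w.h.p. every nonzero child comes from a pair with
$$|y|\le y_{\max}=(2R+1)W .$$
By (9), the total intensity of this strip is at most $2y_{\max}e^{a_ly_{\max}}=\exp(O(L^{15/16}))$.

The sampler generates all Poisson pairs in the strip and tests each against every point of the bucket. It gives up if one of the high-probability bounds above fails, or if the number of pairs exceeds twice its mean by more than $CL$. Enlarging $\Delta$ to $\exp(O(L^{15/16}))$ gives (iv). ∎

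### B. Proof of Lemma 5

Fix $u\ge0$ and let $f(t)=e^{-(1+t)u/2}$. Define the linear functional
$$\mathcal Dg=\Big(1-\frac2h\frac{d}{dt}\Big)^{Jh}g\,\Big|_{t=0},\qquad\text{so that}\qquad\mathcal Df=(1+u/h)^{Jh}e^{-u/2}.$$
Let $p=\lceil CL\rceil$. Let $t_0,\dots,t_p$ be the Chebyshev nodes of $[0,1]$, and let $g_0,\dots,g_p$ be the corresponding Lagrange polynomials, which are bounded by $2$ on $[0,1]$. Set $\beta_k=\mathcal Dg_k$. Then $\sum_k\beta_k=\mathcal D1=1$, so $\bar\beta\ge1$.

Markov's inequality for polynomials states that $\sup|g'|\le2p^2\sup|g|$ on $[0,1]$ when $g$ has degree at most $p$. Hence
$$|\beta_k|\le2(1+4p^2)^{Jh}=n^{o(1)}.$$

The functional $g\mapsto\mathcal Dg-\sum_k\beta_kg(t_k)$ vanishes on polynomials of degree at most $p$. On the complex disc $|t-1/2|\le3/2$ we have $|f|\le1$. So on the disc $|t-1/2|\le1$, the function $f$ is within $2(2/3)^p$ of its Taylor polynomial of degree $p$ about $1/2$. Applying Cauchy's estimates to the remainder on the circle $|t|=1/2$ gives
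$$\Big|\mathcal Df-\sum_k\beta_kf(t_k)\Big|\le2(2/3)^p\big((1+4Jh)^{Jh}+\bar\beta\big).$$
This is negligible, uniformly in $u$. Dividing by $(1+u/h)^{Jh}\ge1$ and setting $u=u_{ij}$ proves the lemma. ∎
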